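# The proportional hazards model with an endogenous treatment and no instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cox model with an endogenous binary treatment under rank invariance, which Tedesco, Beyhum and Van Keilegom (2025) estimate with an instrumental variable. We prove that the model is globally identified without the instrument. It suffices that one exogenous covariable with a nonzero coefficient is continuous, and that follow-up covers the support of the duration. The probability of treatment can be any function of the covariables and the unobserved heterogeneity with values in $(0,1)$. No relevance or completeness condition is needed. The result fails for a treatment with three levels. With limited follow-up, it holds outside a narrow class of selection mechanisms. We also construct a smoothing-free estimator for right-censored data. It converges at rate $n^{-1/4}$ or faster for every smooth selection mechanism, and it is $\sqrt n$-asymptotically normal under a nonlinearity condition that can hold even when the treatment is independent of the covariables. A lower bound shows that the exponent $1/4$ cannot be improved in general.

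## 1 Introduction

In the proportional hazards (PH) model of Cox (1972), the effect of a treatment on a duration is summarized by a hazard ratio. When subjects select into treatment on unobserved characteristics, the partial likelihood estimator of this ratio is generally inconsistent.

Tedesco, Beyhum and Van Keilegom (2025), henceforth TBV, address this problem by adding rank invariance, which turns the PH model into an instrumental variable quantile regression model (Chernozhukov and Hansen, 2005). They use an instrument to recover the structural quantile function separately at each value of the covariables, assuming that the corresponding equations have a unique solution. The PH structure is used only afterwards.

That structure also links the equations at different values of the covariables. This raises a question: once proportional hazards and rank invariance are assumed, is the instrument still needed?

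For a binary treatment, we show that it is not. One continuous covariable that affects the hazard identifies the whole model, whatever the selection mechanism, as long as both treatments have positive probability. The covariable need not be excluded from any equation, and it need not predict the treatment. The conclusion is specific to two treatment levels, and we give an explicit counterexample with three.

The proof compares two structures that generate the same data. Each assigns a latent rank to every subject, and both respect the observed order of durations within a treatment group. Passing alternately through the two groups produces a sequence of ranks, and with it a series of exponentials that represents a conditional probability of treatment. Every starting point represents the same function. We show that this function determines the exponents of the series, which is a contradiction.

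Our estimator has two steps.

1. We match the durations of treated and untreated subjects monotonically, so that the pooled sample fits a PH model in the covariables as well as possible.
2. We refine the match at one time point by solving two finite-dimensional minimum distance problems.

Identification here comes from functional form. It relies on rank invariance, exogenous covariables and proportional hazards in those covariables, so a credible instrument remains valuable. The results show how much these three assumptions already imply. Our analysis is theoretical, and we do not assess finite-sample performance.

Among earlier work, TBV and Wang et al. (2023) identify causal hazard ratios with an excluded instrument. Bruneel-Zupanc and Beyhum (2024) let an exogenous variable enter the outcome equation of a rank-invariant model, but require a second variable that is excluded. The closest paper without any exclusion is Gao and Wang (2023); see also Tsyawo (2023). Gao and Wang use included regressors as instruments under a nonlinear relevance condition, and obtain local identification for parametric quantile models. Our identification theorem is global, allows an unknown baseline hazard and needs no such condition. An analogue of their condition enters only for the $\sqrt n$ rate.

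Other approaches restrict the selection mechanism. Escanciano et al. (2016) use a double-index structure. Chiappori et al. (2015) study transformation models in which one regressor is independent of the error given the others. Abbring and van den Berg (2003) model the timing of treatment.

The alternating construction in our proof is familiar from doubly stochastic measures supported on two graphs (Seethoff and Shiflett, 1978; Kamiński et al., 1988). Related iterations appear in Torgovitsky (2015) and D'Haultfœuille and Février (2015). Using covariables to trace out a Laplace transform goes back to Elbers and Ridder (1982).

Section 2 presents the model, Section 3 the identification results, Section 4 the estimator and Section 5 its asymptotic theory. The proofs are in the Appendix.

## 2 Model

### 2.1 The duration model

Let $Z\in\{0,1\}$ be the treatment and $X$ a vector of covariables with compact support $\mathcal X\subset\mathbb R^d$. The potential duration $T(z,x)$ has cumulative hazard
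$$\Lambda_z(t)\exp(x^\top\gamma_0),\qquad\text{where }\Lambda_1=e^{b_0}\Lambda_0 .$$
The parameter of interest is $\beta_0=(b_0,\gamma_0)$, and the realized duration is $T=T(Z,X)$.

**Assumption 1.**

(i) $\Lambda_0$ is an increasing homeomorphism from $[0,\bar t]$ onto $[0,\infty]$, for some $\bar t\le\infty$.

(ii) The variable $Q=\Lambda_z(T(z,x))\exp(x^\top\gamma_0)$ does not depend on $(z,x)$.

(iii) $Q$ is independent of $X$.

Part (ii) is rank invariance. This is the model of TBV with the instrument removed, and it gives
$$\Lambda_Z(T)\exp(X^\top\gamma_0)=Q,\qquad Q\mid X\sim\mathrm{Exp}(1).\tag{2.1}$$
Selection is described by the unknown function $p(q,x)=P(Z=1\mid Q=q,X=x)$. We observe $(Y,\delta,Z,X)$, where $Y=\min(T,C)$, $\delta=I(T\le C)$ and $C$ is a censoring time. Let $\tau\in(0,\bar t]$ be the end of follow-up.

**Assumption 2.** $T$ and $C$ are independent given $(Z,X)$, and $P(C\ge t\mid Z,X)>0$ a.s. for every $t<\tau$.

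A *structure* is a specification satisfying Assumptions 1 and 2. A parameter is *identified* if all structures that generate the observed distribution give it the same value. The next assumption is imposed on the true structure only. A superscript $(1)$ denotes the first coordinate of a vector.

**Assumption 3.**

(i) $0<p(q,x)<1$ for all $q>0$ and $x\in\mathcal X$.

(ii) $\mathrm{Var}(X)$ is nonsingular and $\gamma_0^{(1)}\ne0$. With positive probability, the conditional distribution of $X^{(1)}$ given the other covariables has infinite support.

The function $p$ need not be continuous, monotone, or bounded away from $0$ and $1$.

### 2.2 Reformulation as a system of equations

Put $A=\Lambda_Z(T)$, $\psi_z=\Lambda_z^{-1}$ and $F(t,z\mid x)=P(T\le t,Z=z\mid X=x)$. Under Assumption 2, the product-limit formula identifies $F$ for $t\le\tau$.

Fix $\bar q$ with $0<\bar q\le\min_z\Lambda_z(\tau)$, and let $\Psi$ be the set of nondecreasing maps from $(0,\bar q)$ to $[0,\tau]$. Given $X=x$, the variable $A$ is exponential with rate $\exp(x^\top\gamma_0)$, and $\{A\le q\}=\{T\le\psi_Z(q)\}$. Hence $(\psi_0,\psi_1,\gamma_0)$ solves the following system in $(\theta_0,\theta_1,\gamma)\in\Psi^2\times\mathbb R^d$:
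$$F(\theta_0(q),0\mid X)+F(\theta_1(q),1\mid X)=1-\exp\big(-qe^{X^\top\gamma}\big)\quad\text{a.s., for every }q\in(0,\bar q).\tag{2.2}$$

**Notation.** We write $G(v)=1-\exp(-e^v)$ and
$$p_A(a,x)=P(Z=1\mid A=a,X=x)=p\big(ae^{x^\top\gamma_0},x\big).$$
Inequalities between vectors are coordinatewise, and $\lesssim$ denotes an inequality up to a constant factor.

## 3 Identification

### 3.1 Complete follow-up

Our main result is the following.

**Theorem 3.1.** *Let Assumptions 1–3 hold with $\tau=\bar t$, and take $\bar q=\infty$. Then $(\psi_0,\psi_1,\gamma_0)$ is the only solution of (2.2). Consequently $\beta_0$, $\Lambda_0$ and the joint distribution of $(Q,Z,X)$ are identified.*

For instance, the theorem applies to both continuous simulation designs of TBV after the instrument is deleted from the data. If an instrument is available and Assumption 3 holds when it is appended to $X$, then its direct effect on the hazard is identified, so the exclusion restriction becomes testable.

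The uniqueness proof uses (2.1) but never the proportionality of $\Lambda_1$ and $\Lambda_0$. It therefore also identifies a treatment effect that varies arbitrarily over time.

### 3.2 Limited follow-up

When $\tau<\bar t$, some very special selection mechanisms must be excluded.

**Assumption 4.** There are no numbers $0\le a<a^*$ such that, for every $a'\in(a,a^*)$, the function $x\mapsto P(a<A\le a',Z=1\mid X=x)$ coincides a.s. with an entire function on $\mathbb C^d$.

As an example, consider logistic selection,
$$\operatorname{logit}p(q,x)=\alpha_0+x^\top\alpha_1+\alpha_2\log q,\qquad \alpha_1^{(1)}+\alpha_2\gamma_0^{(1)}\neq0.\tag{3.1}$$
This includes the case $\alpha_1=0$, $\alpha_2\ne0$, in which $Z$ is endogenous and independent of $X$.

**Theorem 3.2.** *Let Assumptions 1–3 hold, with any $\tau$ and $\bar q$.*

*(i) Under Assumption 4, $(\psi_0,\psi_1,\gamma_0)$ is the only solution of (2.2), and $\beta_0$ is identified.*

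*(ii) Assumption 4 holds under (3.1).*

The analyst need not know that selection is logistic, since competing structures may have any selection mechanism.

### 3.3 Limits of identification

**Theorem 3.3.** *In each of the following cases there are two observationally equivalent structures with different treatment coefficients. In both, every treatment level has positive probability given $(Q,X)$.*

*(i) There is no censoring and $\gamma_0=0$.*

*(ii) There is no censoring, Assumption 3(ii) holds, and $Z\in\{0,1,2\}$ with $\Lambda_z=e^{b_0z}\Lambda_0$.*

*(iii) The treatment is binary, Assumption 3 holds, and $C=\tau$ for an arbitrary given $\tau<\bar t$.*

## 4 Estimation

Let $\{(Y_i,\delta_i,Z_i,X_i)\}_{i=1}^n$ be an iid sample. For estimation we suppose that censoring depends on the treatment only. Let $\hat K_z(t)$ be the left-continuous Kaplan–Meier estimator of $K_z(t)=P(C\ge t\mid Z=z)$.

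Following Domínguez and Lobato (2004), we integrate (2.2) over lower orthants:
$$M(t_0,t_1,q,\gamma)(x)=E\big[\{I(T\le t_Z)-G(\log q+X^\top\gamma)\}I(X\le x)\big].$$
The sample version is
$$\hat M(t_0,t_1,q,\gamma)(x)=\frac1n\sum_{i=1}^n\Big\{\frac{\delta_iI(Y_i\le t_{Z_i})}{\hat K_{Z_i}(Y_i)}-G(\log q+X_i^\top\gamma)\Big\}I(X_i\le x).$$
Let $\|\cdot\|$ be the norm of $L^2(\nu)$, where $\nu$ is a fixed probability measure with a positive density on $\mathbb R^d$. Choose a compact set $\mathcal G\subset\mathbb R^d$ and a time $t^*>0$ with $\max_z\Lambda_z(t^*)<\bar q$. The constant $\bar q$ plays the role of $\bar U$ in TBV.

### 4.1 Step 1: Monotone matching

Let $(\tilde\psi_0,\tilde\psi_1,\tilde\gamma)$ minimize
$$\sup_{0<q<\bar q}\big\|\hat M(\theta_0(q),\theta_1(q),q,\gamma)\big\|\tag{4.1}$$
over $\Psi^2\times\mathcal G$, up to an error $O_p(n^{-1/2})$. A preliminary estimator of $\Lambda_z(t^*)$ is $\tilde q_z=\sup\{q:\tilde\psi_z(q)\le t^*\}$.

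### 4.2 Step 2: Local refinement

Write $\hat M_z(t,q,\gamma)$ for $\hat M$ evaluated at $t_z=t^*$ and $t_{1-z}=t$, and define $M_z$ in the same way. For $z=0,1$, let $(\check t_z,\check q_z,\check\gamma_z)$ minimize $\|\hat M_z(t,q,\gamma)\|$ subject to
$$t\in[0,\tau],\qquad|\log(q/\tilde q_z)|\le n^{-1/3},\qquad|\gamma-\tilde\gamma|\le n^{-1/3}.$$
The final estimator is
$$\hat\beta=\big(\log(\check q_1/\check q_0),\ (\check\gamma_0+\check\gamma_1)/2\big).$$
It is defined arbitrarily if some $\tilde q_z$ is not a positive real number.

### 4.3 Computation

For fixed $\gamma$, the discretized version of (4.1) can be solved exactly by dynamic programming. Let $c_k(i,j)$ be the value of $\|\hat M\|$ at the $k$th grid point for $q$, the $i$th for $t_0$ and the $j$th for $t_1$. Starting from $V_0\equiv0$, compute
$$V_k(i,j)=\max\Big\{c_k(i,j),\ \min_{i'\le i,\,j'\le j}V_{k-1}(i',j')\Big\}.$$
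The smallest entry of the last array is the minimum over monotone pairs. What remains is a finite-dimensional, generally nonconvex, search over $\gamma$.

## 5 Asymptotic theory

### 5.1 Consistency and rate of convergence

**Assumption 5.**

(i) $C$ is independent of $(T,X)$ given $Z$ and has no atom in $[0,\tau)$. Moreover $K_z(\tau)>0$ for $z=0,1$.

(ii) $\gamma_0\in\mathcal G$, and either $\bar q=\infty$ or Assumption 4 holds.

**Assumption 6.** The functions $p$ and $\partial p/\partial q$ are continuous on $(0,\infty)\times\mathcal X$.

Let $\mathcal A$ be the set of $a>0$ such that $p_A(a,\cdot)$ is affine on $\mathcal X$. We call $t^*$ *admissible* if neither $\Lambda_0(t^*)$ nor $\Lambda_1(t^*)$ is an isolated point of $\mathcal A$. All but countably many times are admissible, so a time drawn from a continuous distribution is admissible with probability one.

**Theorem 5.1.** *Let Assumptions 1–3 and 5 hold.*

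*(i) $\hat\beta-\beta_0=o_p(1)$.*

*(ii) If Assumption 6 holds and $t^*$ is admissible, then $\hat\beta-\beta_0=O_p(n^{-1/4})$.*

The proof also shows that Theorem 3.1 does not rest on identification at infinity.

**Corollary 5.1.** *Let Assumptions 1, 3 and 6 hold, and restrict the coefficients of all structures to a compact set. There is $\tau_0<\bar t$, depending on the true structure, such that $\beta_0$ is identified whenever Assumption 2 holds with $\tau\ge\tau_0$.*

### 5.2 Asymptotic distribution

We call $t^*$ *regular* if neither $\Lambda_0(t^*)$ nor $\Lambda_1(t^*)$ belongs to $\mathcal A$.

**Theorem 5.2.** *Let Assumptions 1–3, 5 and 6 hold, and let $t^*$ be regular. Then $\sqrt n(\hat\beta-\beta_0)$ converges in distribution to a centered normal vector. Its influence function is given by (C.4).*

Regularity concerns $p_A$, which differs from the propensity score. Among subjects with the same potential duration, $X$ determines $Q$. If selection depends on $Q$, then $X$ shifts the treatment among these subjects, even when $X$ and $Z$ are independent in the population. Under (3.1) every $t^*$ is regular, because $p_A(a,\cdot)$ is a bounded, nonconstant, analytic function of $x^{(1)}\in\mathbb R$.

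Regularity fails when treatment is assigned completely at random. If the analyst does not know that assignment is random, the slower rate is then unavoidable.

**Theorem 5.3.** *Let $P_0$ satisfy Assumptions 1–3 and 5(i) with $p\equiv1/2$. There are structures $P_n$ satisfying these assumptions and Assumption 6 such that every estimator $b_n^*$ of the treatment coefficient $b(P)$ obeys*
$$\liminf_{n\to\infty}\ \max_{P\in\{P_0,P_n\}}P\big(|b_n^*-b(P)|\ge n^{-1/4}/2\big)\ge1/3 .$$

The rate $n^{-1/4}$ is typical of parameters identified only at second order (Sargan, 1983; Rotnitzky et al., 2000). Theorems 5.1 and 5.2 concern a fixed structure, and we claim no uniformity over selection mechanisms.

# Appendix

## A Proofs of Theorems 3.1 and 3.2

### A.1 Lemmas

Let $(\theta_0,\theta_1,\gamma)$ solve (2.2). Put
$$\rho_z=\Lambda_z\circ\theta_z,\qquad\lambda=e^{x^\top\gamma_0},\qquad\mu=e^{x^\top\gamma},\qquad m_z(a,x)=P(A\le a,Z=z\mid X=x).$$
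By Assumption 3(i), $m_z(\cdot,x)$ is continuous and strictly increasing on $[0,\infty]$. We have $m_0(a,x)+m_1(a,x)=1-e^{-\lambda a}$, and (2.2) reads
$$m_0(\rho_0(q),x)+m_1(\rho_1(q),x)=1-e^{-\mu q}.\tag{A.1}$$

**Lemma A.1.** *The maps $\rho_z:(0,\bar q)\to[0,\infty]$ are continuous. They extend continuously by $\rho_z(0)=0$ and, if $\bar q=\infty$, by $\rho_z(\infty)=\infty$. There is a set $\mathcal X_0\subset\mathcal X$ of probability one on which (A.1) holds for all $q$. If $\rho_0\equiv\rho_1$, then $(\theta_0,\theta_1,\gamma)=(\psi_0,\psi_1,\gamma_0)$.*

*Proof.* Average (A.1) over $X$. The two terms on the left are nondecreasing in $q$ and have a continuous sum, so both are continuous. The sum tends to $0$ as $q\to0$ and, if $\bar q=\infty$, to $1$ as $q\to\infty$. Since $a\mapsto E\,m_z(a,X)$ is a homeomorphism of $[0,\infty]$ onto $[0,P(Z=z)]$, the claims about $\rho_z$ follow. We obtain $\mathcal X_0$ by considering rational $q$ and using continuity.

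If $\rho_0\equiv\rho_1$, then (A.1) gives $\lambda\rho_0(q)=\mu q$. Thus $X^\top(\gamma-\gamma_0)$ is a.s. constant, so $\gamma=\gamma_0$ and $\rho_z(q)=q$. ∎

Suppose from now on that $\rho_0\not\equiv\rho_1$. Let $J=(q_-,q_+)$ be a connected component of $\{q\in(0,\bar q):\rho_0(q)\neq\rho_1(q)\}$. Exchanging the treatment labels if necessary, assume that $\rho_0<\rho_1$ on $J$. Put $a_-=\rho_0(q_-)=\rho_1(q_-)$. If $\bar q=\infty$, also put $a_+=\rho_0(q_+)=\rho_1(q_+)$, which exceeds $a_-$.

For any $q_0\in J$, we build a *chain* through $q_0$ as follows. Given $q_j\in J$ with $j\le0$, we have $\rho_1(q_-)\le\rho_0(q_j)<\rho_1(q_j)$. We can therefore choose
$$q_{j-1}\in[q_-,q_j)\quad\text{with}\quad\rho_1(q_{j-1})=\rho_0(q_j).$$
If $\bar q=\infty$, we similarly choose, for $j\ge0$,
$$q_{j+1}\in(q_j,q_+]\quad\text{with}\quad\rho_0(q_{j+1})=\rho_1(q_j).$$
In either direction, if the chosen point is an endpoint of $J$, we discard it and stop. The chain $(q_j)$ is indexed by an interval of integers. We put $a_j=\rho_0(q_j)$.

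Call a sequence $(u_j)$ *lacunary* if it is nonnegative and strictly increasing, and $u_{j+1}\ge\kappa u_j$ for some $\kappa>1$.

**Lemma A.2.** *For every chain and every $x\in\mathcal X_0$,*
$$\lambda a_j<\mu q_j<\lambda\rho_1(q_j),\tag{A.2}$$
$$P(a_-<A\le\rho_1(q_0),Z=1\mid X=x)=\sum_{j\le0}\big(e^{-\lambda a_j}-e^{-\mu q_j}\big).\tag{A.3}$$
*If $\bar q=\infty$, then also*
$$P(a_-<A\le a_+,Z=1\mid X=x)=\sum_{j}\big(e^{-\lambda a_j}-e^{-\mu q_j}\big).\tag{A.4}$$
*If $\gamma\ne\gamma_0$, both $(a_j)$ and $(q_j)$ are lacunary.*

*Proof.* Subtracting $m_0(a_j,x)+m_1(a_j,x)=1-e^{-\lambda a_j}$ from (A.1) gives
$$P(a_j<A\le\rho_1(q_j),Z=1\mid X=x)=e^{-\lambda a_j}-e^{-\mu q_j}.$$
By Assumption 3(i), this lies strictly between $0$ and $e^{-\lambda a_j}-e^{-\lambda\rho_1(q_j)}$. This proves (A.2).

The intervals $(a_j,\rho_1(q_j)]$ are adjacent, since $\rho_1(q_j)=a_{j+1}$. If the chain has a first index $j$, then $a_j=a_-$. Otherwise, as $j\to-\infty$, the $q_j$ decrease to a point at which $\rho_0=\rho_1$. That point must be $q_-$, so $a_j\to a_-$. The upper end is treated in the same way. Summation gives (A.3) and (A.4).

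If $\gamma\neq\gamma_0$, the ratio $\mu/\lambda$ takes two values $k_1<k_2$ on $\mathcal X_0$. By (A.2),
$$a_j<k_1q_j<k_2q_j<a_{j+1}<k_1q_{j+1}.$$
Both sequences are therefore lacunary, with $\kappa=k_2/k_1$. ∎

The next lemma recovers the exponents of such a series from its sum.

**Lemma A.3.** *Let $-1\le\sigma<1$, and let $(u_j)$ and $(v_j)$ be lacunary sequences with the same index set. Then*
$$S(\lambda)=\sum_j\big(e^{-\lambda u_j}-e^{-\lambda^\sigma v_j}\big)$$
*is holomorphic on $\operatorname{Re}\lambda>0$, and for every $a>0$,*
$$\lim_{R\to\infty}\frac1R\int_R^{2R}e^{iay}S'(1+iy)\,dy=-ae^{-a}\,I(a=u_j\text{ for some }j).$$

*Proof.* We use the principal branch, so that $\operatorname{Re}\lambda^\sigma>0$. Locally uniformly in $\lambda$, the terms are $O(u_j+v_j)$ as $j\to-\infty$ and exponentially small in $\min(u_j,v_j)$ as $j\to+\infty$. Hence $S$ is holomorphic, and
$$S'(\lambda)=-\sum_ju_je^{-\lambda u_j}+\sigma\sum_jv_j\lambda^{\sigma-1}e^{-\lambda^\sigma v_j}.$$
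Since $\sum_ju_je^{-u_j}<\infty$, the first sum can be averaged term by term, and it gives the stated limit. It remains to show that the second sum contributes nothing. Comparison with geometric series shows that
$$\sup_{r>0}\sum_j\phi(rv_j)<\infty\qquad\text{whenever }0\le\phi(w)\lesssim\min(w^{1/2},w^{-1}).\tag{A.5}$$

If $|\sigma|<1$, then $\operatorname{Re}\lambda^\sigma\ge|\lambda|^\sigma\cos(\sigma\pi/2)$. Applying (A.5) with $\phi(w)=we^{-w\cos(\sigma\pi/2)}$ and $r=|\lambda|^\sigma$ shows that the second sum is $O(1/|\lambda|)$.

If $\sigma=-1$, its $j$th term at $\lambda=1+iy$, multiplied by $e^{iay}$, is $f(y)e^{i\Phi(y)}$, where
$$f(y)=\frac{v_j}{(1+iy)^2}e^{-v_j/(1+y^2)},\qquad\Phi(y)=ay+\frac{v_jy}{1+y^2}.$$
Let $v_j>0$, $R\ge2$ and $w=v_j/R^2$. On $[R,2R]$,
$$|f|\le we^{-w/5},\qquad|f'|\le\frac{2(1+w)}R|f|,\qquad\Phi''=\frac{2v_jy(y^2-3)}{(1+y^2)^3}\gtrsim\frac wR .$$
Van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2) states that if $\Phi''\ge\omega>0$ on an interval, then $|\int fe^{i\Phi}|\lesssim\omega^{-1/2}(\sup|f|+\int|f'|)$, with an absolute constant. The average of the $j$th term is thus $\lesssim R^{-1/2}w^{1/2}(1+w)e^{-w/5}$. By (A.5), the sum over $j$ is $O(R^{-1/2})$. ∎

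### A.2 Proof of Theorem 3.1

By Lemma A.1, it suffices to derive a contradiction from $\rho_0\not\equiv\rho_1$.

By Assumption 3(ii), $\mathcal X_0$ contains infinitely many points of some line parallel to the first axis. On this line, $\mu=c\lambda^\sigma$ with $c>0$ and $\sigma=\gamma^{(1)}/\gamma_0^{(1)}$. The corresponding values of $\lambda$ have an accumulation point in $(0,\infty)$, because $\mathcal X$ is compact. The left side of (A.4) does not depend on the chain. At these values of $\lambda$, therefore,
$$S(\lambda)=\sum_j\big(e^{-\lambda a_j}-e^{-c\lambda^\sigma q_j}\big)$$
is the same for all chains.

*Case $\sigma=1$.* By (A.2), the intervals $(a_j,cq_j)$ are nonempty and disjoint. If $B$ is their union, then $S(\lambda)=\lambda\int_Be^{-\lambda y}dy$. By the identity theorem and the uniqueness of Laplace transforms, all chains give the same set $B$ up to a null set.

The set given by a chain through $q_0$ does not meet $(cq_0,\rho_1(q_0))$. Choose $q_0'\in J$ with $cq_0<cq_0'<\rho_1(q_0)$. The set given by a chain through $q_0'$ contains an interval with right endpoint $cq_0'$. This is a contradiction.

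*Case $-1\le\sigma<1$.* Here $\gamma\ne\gamma_0$, so Lemma A.3 applies with $u_j=a_j$ and $v_j=cq_j$. By the identity theorem, all chains give the same holomorphic function $S$. They therefore give the same countable set $\{a_j\}\setminus\{0\}$. But $a_0=\rho_0(q_0)$ takes every value in $(a_-,a_+)$ as $q_0$ ranges over $J$. This is a contradiction.

*Case $|\sigma|>1$.* Apply Lemma A.3 to $-S$ as a function of $\lambda^\sigma$, with exponent $1/\sigma$, $u_j=cq_j$ and $v_j=a_j$. All chains then give the same countable set $\{cq_j\}$, although $q_0\in J$ is arbitrary. This is again a contradiction.

Hence (2.2) has a unique solution. It determines $\gamma_0$, $\Lambda_0$ and $\Lambda_1$, and so $b_0$. The distribution of $(Q,Z,X)$ then follows from (2.1). ∎

### A.3 Proof of Theorem 3.2

(i) Suppose that $\rho_0\not\equiv\rho_1$. We claim that the series in (A.3) converges locally uniformly in $x\in\mathbb C^d$.

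If $\gamma\ne\gamma_0$, its terms are locally uniformly $O(a_j+q_j)$, which is summable over $j\le0$ by lacunarity. If $\gamma=\gamma_0$, they are bounded by $|\lambda|e^{|\lambda|q_0}(q_j-a_j)$, and the intervals $(a_j,q_j)$, $j\le0$, are disjoint subsets of $(0,q_0)$. This proves the claim, so the sum is entire.

As $q_0$ ranges over $J$, the values $\rho_1(q_0)$ cover an interval $(a_-,a^*)$. This contradicts Assumption 4. An exchange of labels does not matter, because the probabilities for $Z=0$ and $Z=1$ add up to the entire function $e^{-\lambda a_-}-e^{-\lambda a'}$. Lemma A.1 now gives uniqueness.

Any observationally equivalent structure solves (2.2) for some sufficiently small $\bar q$. It therefore has the true $\gamma_0$, and the true $\Lambda_0$ and $\Lambda_1$ near zero. This determines $b_0$.

(ii) Suppose that Assumption 4 fails for $(a,a^*)$. Put $c=\alpha_1+\alpha_2\gamma_0$ and $\ell(w)=1/(1+e^{-w})$. Fix a line parallel to the first axis that contains infinitely many points of $\mathcal X$. For $a'=e^{s'}\in(a,a^*)$, the probability in Assumption 4 is
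$$\phi(x)=\int_{\log a}^{s'}\ell(\alpha_0+\alpha_2s+x^\top c)\,G'(s+x^\top\gamma_0)\,ds .$$
By continuity, $\phi$ agrees with an entire function on all of $\mathcal X$. Along the complexified line, $\phi$ is holomorphic in the strip $|\operatorname{Im}(c^{(1)}x^{(1)})|<\pi$. By the identity theorem, it is bounded on bounded subsets of this strip.

Choose $x$ on the complexified line with $\alpha_0+\alpha_2s'+x^\top c=i(\pi-\eta)$. Let $\eta\downarrow0$ and call the limit point $x^*$.

If $\alpha_2\ne0$, the integrand near $s=s'$ equals
$$\frac{G'(s'+x^{*\top}\gamma_0)}{\alpha_2(s-s')-i\eta}+O(1),$$
and the rest of the integral stays bounded. Since $G'$ has no complex zero, $|\phi|\to\infty$.

If $\alpha_2=0$, then $\phi=\ell(\alpha_0+x^\top c)(e^{-\lambda a}-e^{-\lambda a'})$, and $x^*$ does not depend on $a'$. Choose $a'$ so that the second factor is nonzero at $x^*$. Again $|\phi|\to\infty$. Both cases contradict boundedness. ∎

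## B Proof of Theorem 3.3

(i) Take $p\equiv1/2$ and $b_0\ne0$. Then $T$ is independent of $X$. If $\Lambda_T$ is its marginal cumulative hazard, then $\Lambda_T(T)$ is unit exponential and independent of $X$. The data therefore also follow the model with baseline $\Lambda_T$ and all coefficients equal to zero. The selection probability remains in $(0,1)$.

(ii) Take $P(Z=0\mid Q,X)=1/4$ and $P(Z=2\mid Q,X)=e^{-Q}/2$. The subdensities of $Q$ on $\{Z=0\}$ and $\{Z=2\}$ are $e^{-q}/4$ and $e^{-2q}/2$. For $\tilde Q=2^{Z-1}Q$ these two subdensities are exchanged, and the one on $\{Z=1\}$ is unchanged. Thus $\tilde Q$ is unit exponential and independent of $X$. The data also follow the model with parameters $(\Lambda_0/2,\,b_0+\log2,\,\gamma_0)$.

(iii) Put $B=2\max_{z,x}\Lambda_z(\tau)e^{x^\top\gamma_0}$. For $\kappa\in(1,2]$, define
$$f(q)=\sum_{k\ge0}(-1)^k\kappa^{-k}e^{-q/\kappa^k},\qquad\text{so that}\qquad f(q)+\kappa^{-1}f(q/\kappa)=e^{-q}.\tag{B.1}$$
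With $\phi(y)=\exp(-y-qe^{-y})$ and $h=\log\kappa$,
$$|2f(q)-e^{-q}|=\Big|\sum_{k\ge0}\{\phi(2kh)-2\phi((2k+1)h)+\phi((2k+2)h)\}\Big|\le h\int_0^\infty|\phi''|.$$
Hence $e^qf(q)\to1/2$ uniformly on $[0,B]$ as $\kappa\downarrow1$. For $\kappa$ close to $1$, we can therefore extend $p(q)=e^qf(q)$ from $[0,B]$ to a function on $[0,\infty)$ with values in $(0,1)$ and $\int_0^\infty p(q)e^{-q}dq=1/2$.

Compare the structures
$$(\Lambda_0,\ b_0,\ \gamma_0,\ p)\qquad\text{and}\qquad(\Lambda_0/\kappa,\ b_0+2\log\kappa,\ \gamma_0,\ 1-p).$$
Let $D=\Lambda_Z(T)e^{X^\top\gamma_0}$, computed with the parameters of the first. The heterogeneity term is $D$ in the first structure and $\kappa^{2Z-1}D$ in the second. By (B.1), in both structures and given $X$, the subdensities of $D$ on $[0,B/2]$ are $f(q)$ for $Z=1$ and $\kappa^{-1}f(q/\kappa)$ for $Z=0$.

Since $T\le\tau$ implies $D\le B/2$, both structures give the same $F(t,z\mid x)$ for $t\le\tau$. Both also have $P(Z=1\mid X)=1/2$. They are thus observationally equivalent. ∎

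## C Proofs of the results in Section 5

### C.1 Lemmas

For bounded $f$, put $\mathcal If(x)=E[f(X)I(X\le x)]$. Then $\|\mathcal If\|\le\sup|f|$. Since $\mathcal If$ is right-continuous and determines the signed measure $f\,dP_X$, the equality $\|\mathcal If\|=0$ implies $f(X)=0$ a.s.

Fix $z$ and put $s_0=\log\Lambda_z(t^*)$. We write the arguments of $M_z$ in local coordinates $\vartheta=(h,k,g)$, defined by
$$\log\Lambda_{1-z}(t)=s_0+h,\qquad\log q=s_0+k,\qquad\gamma=\gamma_0+g .$$
Let $v=s_0+x^\top\gamma_0$ and $\varpi(s,x)=P(Z=1-z\mid A=e^s,X=x)$. Then
$$M_z(\vartheta)=\mathcal I\Big[\int_0^h\varpi(s_0+u,x)G'(v+u)\,du-G(v+k+x^\top g)+G(v)\Big].\tag{C.1}$$

**Lemma C.1.** *Let Assumptions 1, 3 and 6 hold. For $\vartheta$ near zero, $|\vartheta|\lesssim\|M_z(\vartheta)\|$ if $t^*$ is regular, and $|\vartheta|^2\lesssim\|M_z(\vartheta)\|$ if $t^*$ is admissible.*

*Proof.* Write $\varpi$ and $\dot\varpi$ for $\varpi(s,x)$ and its $s$-derivative at $s_0$. Since $G''(v)=(1-e^v)G'(v)$, a Taylor expansion of (C.1), uniform in $x\in\mathcal X$, gives
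$$M_z(\vartheta)=L_z\vartheta+H(\vartheta)+o(|\vartheta|^2),\tag{C.2}$$
where
$$L_z\vartheta=\mathcal I\big[G'(v)(h\varpi-k-x^\top g)\big],$$
$$H(\vartheta)=\tfrac12\,\mathcal I\big[G'(v)\{h^2\dot\varpi+(1-e^v)(h^2\varpi-(k+x^\top g)^2)\}\big].$$
If $e^{s_0}\notin\mathcal A$, then $L_z\vartheta=0$ forces $h=0$, and then $k=0$ and $g=0$. So $L_z$ is injective and both bounds hold.

Otherwise, by admissibility, $e^{s_0}$ is a non-isolated point of $\mathcal A$. Then $\varpi$ is affine on $\mathcal X$. So is $\dot\varpi$, as a limit of affine difference quotients. If the quadratic bound fails, there are nonzero $\vartheta_n\to0$ with $\|M_z(\vartheta_n)\|=o(|\vartheta_n|^2)$ and $\vartheta_n/|\vartheta_n|\to\vartheta=(h,k,g)$.

Dividing (C.2) by $|\vartheta_n|$ gives $L_z\vartheta=0$. Thus $k+x^\top g=h\varpi$ on $\mathcal X$, and $h\ne0$. Dividing (C.2) by $|\vartheta_n|^2$ shows that $H(\vartheta)$ belongs to the range of $L_z$, which is finite-dimensional and hence closed. It follows that
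$$\dot\varpi+(1-e^v)\varpi(1-\varpi)$$
is affine on $\mathcal X$.

Restrict this identity to a line parallel to the first axis that contains infinitely many points of $\mathcal X$. By analyticity, $\exp(\gamma_0^{(1)}x^{(1)})$ times the nonzero polynomial $\varpi(1-\varpi)$ is a polynomial in $x^{(1)}$. This is impossible, because $\gamma_0^{(1)}\neq0$. ∎

**Lemma C.2.** *Let Assumptions 1 and 3 hold, and suppose that (2.2) has a unique solution. Let $\bar q_n\le\bar q$ tend to $\bar q$, let $\gamma_n\in\mathcal G$, and let $\theta_{zn}:(0,\bar q_n)\to[0,\tau]$ be nondecreasing. Suppose that*
$$\eta_n=\sup_{q<\bar q_n}\|M(\theta_{0n}(q),\theta_{1n}(q),q,\gamma_n)\|\to0 .$$
*Put $q_{zn}=\sup\{q:\theta_{zn}(q)\le t^*\}$ and $e_n=|\gamma_n-\gamma_0|+\sum_z|q_{zn}-\Lambda_z(t^*)|$. Then $e_n\to0$.*

*Under Assumption 6 and for large $n$, $e_n\lesssim\eta_n^{1/2}$ if $t^*$ is admissible, and $e_n\lesssim\eta_n$ if $t^*$ is regular. The constants do not depend on the sequence.*

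*Proof.* By Helly's theorem, every subsequence has a further subsequence along which $(\theta_{0n},\theta_{1n},\gamma_n)$ converges pointwise. By continuity of $M$, the limit solves (2.2). Hence the whole sequence converges to $(\psi_0,\psi_1,\gamma_0)$.

The functions $\psi_z$ are continuous and strictly increasing. By monotonicity, it follows that
$$q_{zn}\to\Lambda_z(t^*),\qquad t_n:=\theta_{1-z,n}(q_{zn})\to\psi_{1-z}(\Lambda_z(t^*)).$$
Thus $e_n\to0$, and the local coordinates $\vartheta_n$ of $(t_n,q_{zn},\gamma_n)$ tend to zero.

For $q'<q_{zn}<q''$, we have
$$\theta_{zn}(q')\le t^*\le\theta_{zn}(q''),\qquad\theta_{1-z,n}(q')\le t_n\le\theta_{1-z,n}(q'').$$
The map $M$ is continuous, and nondecreasing in $t_0$ and $t_1$. Letting $q',q''\to q_{zn}$ shows that $M_z(\vartheta_n)$ lies pointwise between two functions of norm at most $\eta_n$. So $\|M_z(\vartheta_n)\|\le2\eta_n$, and Lemma C.1 gives the bounds. ∎

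Let $N_i(u)=I(Y_i\le u,\delta_i=0)+\log K_{Z_i}(\min(Y_i,u))$, for $u<\tau$, be the censoring martingale of subject $i$.

**Lemma C.3.** *Let Assumptions 1, 3 and 5(i) hold.*

*(i) $\hat M-M=O_p(n^{-1/2})$ uniformly in $t_0,t_1\le\tau$ and in $q$, $\gamma$ and $x$.*

*(ii) At random arguments converging in probability to a fixed point $(t_0,t_1,q,\gamma)$ with $t_0,t_1<\tau$, we have $\hat M-M=n^{-1}\sum_i(\zeta_i-E\zeta_i)+o_p(n^{-1/2})$ uniformly in $x$, where*
$$\begin{aligned}\zeta_i(x)={}&\Big\{\frac{\delta_iI(Y_i\le t_{Z_i})}{K_{Z_i}(Y_i)}-G(\log q+X_i^\top\gamma)\Big\}I(X_i\le x)\\&+\sum_{z}I(Z_i=z)\int_0^{t_z}\frac{P(u<T\le t_z,Z=z,X\le x)}{P(Y\ge u,Z=z)}\,dN_i(u).\end{aligned}\tag{C.3}$$

*Proof.* If $\hat K_z$ is replaced by $K_z$, then $\hat M-M$ is a centered empirical mean. It is indexed by sums and products of uniformly bounded VC-subgraph classes, which form a Donsker class (van der Vaart and Wellner, 1996, Sections 2.6 and 2.10). The summands are $L^2$-continuous in $(t_0,t_1,q,\gamma)$, uniformly in $x$. This part therefore satisfies (i) and gives the first line of (C.3). It remains to treat, for each $z$,
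$$R_z=\frac1n\sum_{i:Z_i=z}\delta_iI(T_i\le t_z,X_i\le x)\big\{\hat K_z(T_i)^{-1}-K_z(T_i)^{-1}\big\}.$$

(i) Condition on all $(T_i,Z_i,X_i)$. Put $\kappa=K_z(\tau)$, and let $r(u)$ be the number at risk in group $z$. For $y\le\tau$, on the event $\{r(y)>0\}$,
$$1-\frac{\hat K_z(y)}{K_z(y)}=\int_{[0,y)}\frac{\hat K_z(u)}{K_z(u)}\frac{I(r(u)>0)}{r(u)}\sum_{i:Z_i=z}dN_i(u)$$
(Fleming and Harrington, 1991, Theorem 3.2.3). The second moment of the integral is at most
$$\kappa^{-2}\log(1/\kappa)\,\sup_{u\le y}E\big[2/(r(u)+1)\big].$$
Suppose that $y=T_i\le\tau$ is the $j$th largest duration in the group. Then $r(u)$ dominates a binomial $(j,\kappa)$ variable for $u\le y$, so this bound is $O(1/j)$. Since $\delta_i=1$ implies $r(T_i)>0$,
$$E\sum_{i:Z_i=z,\,T_i\le\tau}\delta_i|\hat K_z(T_i)-K_z(T_i)|\lesssim\sum_{j\le n}j^{-1/2}\lesssim\sqrt n .$$

If $\delta_i=1$ and $T_i\le\tau$, each factor $1-1/r(u)$ of $\hat K_z(T_i)$ has $r(u)\ge2$, and so is at least $e^{-2/r(u)}$. Thus $-\log\hat K_z(T_i)$ is at most twice the Nelson–Aalen estimator of the cumulative censoring hazard on $[0,\tau)$. That estimator has mean at most $\log(1/\kappa)$. The weights $1/\hat K_z(T_i)$ are therefore uniformly $O_p(1)$, and $R_z=O_p(n^{-1/2})$ uniformly.

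(ii) On $[0,\tau']$ with $\tau'<\tau$, the process $\sqrt n(\hat K_z-K_z)$ converges weakly to a continuous Gaussian process, and uniformly in $y$,
$$\frac1{\hat K_z(y)}-\frac1{K_z(y)}=\frac1{nK_z(y)}\sum_{i:Z_i=z}\int_0^y\frac{dN_i(u)}{P(Y\ge u,Z=z)}+o_p(n^{-1/2})$$
(Breslow and Crowley, 1974; Lo and Singh, 1986). Changing $t_z$ by $o_p(1)$ thus changes $R_z$ by $o_p(n^{-1/2})$.

By asymptotic equicontinuity, $\sqrt n(\hat K_z^{-1}-K_z^{-1})$ can be uniformly approximated by step functions on a fixed grid. The Glivenko–Cantelli theorem then lets us replace the empirical average in $R_z$ by the population average, with uniform error $o_p(n^{-1/2})$. Fubini's theorem gives the second line of (C.3). ∎

### C.2 Proofs of Theorem 5.1 and Corollary 5.1

By Lemma C.3(i), the criterion (4.1) is $O_p(n^{-1/2})$ at the true parameter, and hence at the Step 1 estimator. The same lemma then gives
$$\sup_{q<\bar q}\|M(\tilde\psi_0(q),\tilde\psi_1(q),q,\tilde\gamma)\|=O_p(n^{-1/2}).$$
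Theorem 3.1 or 3.2 provides the uniqueness required by Lemma C.2. That lemma shows that $(\tilde q_0,\tilde q_1,\tilde\gamma)$ is consistent. Under Assumption 6, its error is $O_p(n^{-1/4})$ if $t^*$ is admissible, and $O_p(n^{-1/2})$ if $t^*$ is regular. Step 2 moves $\log\tilde q_z$ and $\tilde\gamma$ by at most $n^{-1/3}$. This proves Theorem 5.1.

Suppose that the corollary fails. Then there are $\tau_n\to\bar t$ and structures with coefficients $\beta_n\ne\beta_0$ and cumulative hazards $\Lambda_{zn}$ that give the true $F$ on $[0,\tau_n]$. Since $P(T>\tau_n)\to0$ and the $\beta_n$ are bounded, (2.1) implies that $\bar q_n:=\min_z\Lambda_{zn}(\tau_n)\to\infty$.

Apply Lemma C.2 with $\tau=\bar t$, $\bar q=\infty$, $\theta_{zn}=\Lambda_{zn}^{-1}$ and an admissible $t^*$. Here $\eta_n=0$, so $e_n=0$ for large $n$. This means that $\gamma_n=\gamma_0$ and $\Lambda_{zn}(t^*)=\Lambda_z(t^*)$ for both $z$. Hence $\beta_n=\beta_0$, a contradiction. ∎

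### C.3 Proof of Theorem 5.2

We argue as in Pakes and Pollard (1989). Fix $z$, and let $\check\vartheta_z=(\check h_z,\check k_z,\check g_z)$ be the Step 2 estimator in local coordinates. Step 1 is $\sqrt n$-consistent, so any $\vartheta=O_p(n^{-1/2})$ is feasible in Step 2 with probability tending to one.

Comparison with $\vartheta=0$ and Lemma C.3(i) give $\|M_z(\check\vartheta_z)\|=O_p(n^{-1/2})$. Since $(\check k_z,\check g_z)=o_p(1)$, we obtain $\|M_z(\check h_z,0,0)\|=o_p(1)$. By (C.1), this norm is strictly increasing in $|h|$ on each side of zero, so $\check h_z=o_p(1)$. Lemma C.1 now gives $\check\vartheta_z=O_p(n^{-1/2})$.

Let $\zeta_{zi}$ be (C.3) at the point $\vartheta=0$. These are iid, bounded and centered elements of $L^2(\nu)$. Denote their average by $\bar\zeta_z$. By (C.2) and Lemma C.3(ii),
$$\hat M_z(\vartheta)=\bar\zeta_z+L_z\vartheta+o_p(n^{-1/2})\qquad\text{whenever }\vartheta=O_p(n^{-1/2}).$$
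Let $L_z^*$ be the adjoint of $L_z$, and put $\vartheta^*=-(L_z^*L_z)^{-1}L_z^*\bar\zeta_z$. Optimality of $\check\vartheta_z$ gives
$$\|\bar\zeta_z+L_z\check\vartheta_z\|^2\le\|\bar\zeta_z+L_z\vartheta^*\|^2+o_p(n^{-1}).$$
By Pythagoras' theorem, the left side equals $\|\bar\zeta_z+L_z\vartheta^*\|^2+\|L_z(\check\vartheta_z-\vartheta^*)\|^2$. Since $L_z$ is injective,
$$\check\vartheta_z=-\frac1n\sum_{i=1}^n(L_z^*L_z)^{-1}L_z^*\zeta_{zi}+o_p(n^{-1/2}),\qquad\hat\beta-\beta_0=\Big(\check k_1-\check k_0,\ \frac{\check g_0+\check g_1}2\Big).\tag{C.4}$$
The multivariate central limit theorem completes the proof. ∎

### C.4 Proof of Theorem 5.3

For $n\ge2$, put $\varepsilon=n^{-1/4}/2$, $r_0=1+\varepsilon$ and $r_1=1-\varepsilon$. Let $P_n$ have cumulative hazards $\Lambda_z/r_z$ and selection probability
$$p_n(q,x)=\frac{r_1e^{-r_1q}}{r_0e^{-r_0q}+r_1e^{-r_1q}}.$$
Keep $\gamma_0$, the distribution of $X$ and the censoring mechanism as under $P_0$. Then $P_n$ satisfies the required assumptions, and $b(P_n)-b(P_0)=\log(r_0/r_1)\ge2\varepsilon$.

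Let $\tilde Q=\Lambda_Z(T)e^{X^\top\gamma_0}/r_Z$. Under both structures, $(\tilde Q,Z)$ is independent of $X$, and $P(Z=1\mid\tilde Q,X)=p_n(\tilde Q,X)$. The density of $\tilde Q$ is $e^{-q}$ under $P_n$ and $\frac12\sum_zr_ze^{-r_zq}$ under $P_0$. For one uncensored observation, therefore,
$$\chi^2(P_0\,\|\,P_n)=\frac14\sum_{z,z'}\frac{r_zr_{z'}}{r_z+r_{z'}-1}-1=\frac{2\varepsilon^4}{1-4\varepsilon^2}=\frac{1+o(1)}{8n}.$$
The total variation distance between the two distributions of the sample is thus at most $\frac12(e^{1/8}-1)^{1/2}+o(1)$, which is below $1/3$ for large $n$. Censoring cannot increase this distance.

The events $\{|b_n^*-b(P_0)|<\varepsilon\}$ and $\{|b_n^*-b(P_n)|<\varepsilon\}$ are disjoint. The two error probabilities therefore sum to at least $2/3$ for large $n$. ∎
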